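\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sS}{\mathsf S}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sO}{\mathsf O}
\newcommand{\sU}{\mathsf U}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
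\newcommand{\HK}{\mathrm{HK}}
\newcommand{\ut}{\underline t}
\newcommand{\dd}{\,\mathrm d}

\title{Dimension-Free Formulas for the Prokhorov Distance and the Adversarial Overlap of Gaussian Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Prokhorov distance between two arbitrary Gaussian measures on a Euclidean or Hilbert space, up to a universal constant factor. The answer has two explicit terms. One is equivalent to the square root of the Kullback--Leibler (KL) unbalanced transport cost, and the other is a logarithmically weighted operator norm. The first term alone gives the bounded Lipschitz and Hellinger--Kantorovich distances, and the method also gives every Wasserstein distance \(W_p\). For Gaussians that are far apart, we determine the largest mass that can be matched within a prescribed radius, up to the squared logarithm of that mass and with no loss in the radius. It is obtained by optimizing the Gaussian KL-unbalanced closed form over its two relaxation parameters. As a consequence, quadratic classifiers nearly attain the optimal adversarial risk for Gaussian classes with unequal covariances. The covariances need not commute, and no constant depends on their spectra or on the dimension.
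\end{abstract}

\section{Introduction}

Few distances between Gaussian measures can be computed. The quadratic Wasserstein distance \cite{gelbrich} and the Hellinger distance are the classical examples. Unbalanced optimal transport with quadratic cost and KL marginal penalties interpolates between them \cite{lms}. Its Gaussian value was found by Janati \cite{janati} for equal penalties, and Yang and Zhang \cite{yz} obtained the full solution for two independent penalties.

These calculations work because quadratic potentials and logarithmic penalties preserve the Gaussian family. The other standard ways of combining displacement with loss of mass do not preserve it. By Strassen's theorem \cite{strassen}, the Prokhorov distance \cite{prokhorov} bounds the displacement uniformly and discards the mass that cannot comply. The bounded Lipschitz distance combines a linear cost with total variation penalties \cite{piccoli}. The Hellinger--Kantorovich distance uses a cost that becomes infinite at a finite range \cite{chizat,lms}. General comparison inequalities relate the first two to the KL-unbalanced distance only up to a power, so they do not identify even the order of magnitude.

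The closest earlier result concerns total variation, which has two-sided dimension-free estimates for Gaussians; see Barsov and Ulyanov \cite{barsov}, Devroye, Mehrabian and Reddad \cite{dmr}, and Arbas, Ashtiani and Liaw \cite{arbas}. Total variation is affine invariant, so the two covariances can be diagonalized together. That reduction is lost once the Euclidean metric enters. For the Prokhorov distance, upper bounds in terms of the covariances have long been used in invariance principles, for example by Dehling \cite{dehling}. We know of no matching upper and lower bounds for general Gaussian pairs.

A second line of work concerns measures that are far apart. The mass that can be matched within distance \(r\) governs the least classification error against an adversary who moves each observation by at most \(r/2\) \cite{bhagoji,pydi}. For Gaussians this error is known when the covariances agree \cite{bhagoji,dan,dobriban} and in dimension one \cite{pydi}. For long sequences of independent identically distributed observations, its exponential rate is an entropy-constrained transport problem \cite{barni,yu}. Those limit theorems give no uniform estimate for a single Gaussian pair.

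We show that the KL-unbalanced closed form controls both regimes. There are three contributions. First, we find the Prokhorov, bounded Lipschitz, Hellinger--Kantorovich and \(W_p\) distances between any two Gaussians up to universal factors. Second, we prove that constraints on \(W_2\) and on relative entropy can be converted into uniform constraints on the displacement and on the densities, at no cost in the radius. This determines the matchable mass, and the two relaxation parameters of \cite{yz} appear as the multipliers of the two density constraints. Third, the quadratic potentials of \cite{yz} yield a nearly optimal robust classifier.

\section{Dimension-free results}

The letters \(c,C\) denote positive universal constants, and \(A\asymp B\) means \(cB\le A\le CB\). We write \(\|\cdot\|\) for the Euclidean and operator norms and \(\|\cdot\|_F\) for the Frobenius norm. The marginals of a plan \(\gamma\) are \(\gamma_0,\gamma_1\). The set \(E^s\) consists of the points within distance \(s\) of some point of \(E\).

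Let \(\mu_i=\cN(m_i,\Sigma_i)\), \(\alpha=a\mu_0\) and \(\beta=b\mu_1\), with \(a,b>0\). With \(\KL(f\alpha\mid\alpha)=\int(f\log f-f+1)\dd\alpha\), put
\begin{equation}\label{eq:uot}
 \sU_{\tau_0,\tau_1}(\alpha,\beta)=\inf_{\gamma\ge0}\Bigl\{\int\|x-y\|^2\dd\gamma+\tau_0\KL(\gamma_0\mid\alpha)+\tau_1\KL(\gamma_1\mid\beta)\Bigr\}.
\end{equation}
For non-degenerate Gaussians on \(\R^d\), \cite[Theorem 2.1]{yz} evaluates, through a matrix Riccati equation, the minimum over probability measures
\[
 \cA_*(\tau_0,\tau_1)=\min_{p,q}\bigl\{W_2^2(p,q)+\tau_0\KL(p\mid\mu_0)+\tau_1\KL(q\mid\mu_1)\bigr\}.
\]
Writing \(\tau=\tau_0+\tau_1\), the transported mass and the value are
\begin{equation}\label{eq:mass}
 M_*(\tau_0,\tau_1)=a^{\tau_0/\tau}b^{\tau_1/\tau}e^{-\cA_*/\tau},
 \qquad
 \sU_{\tau_0,\tau_1}=\tau_0a+\tau_1b-\tau M_*.
\end{equation}

The squared Hellinger--Kantorovich distance \(\HK^2\) is \eqref{eq:uot} with \(\tau_0=\tau_1=1\) and the larger cost \(-\log\cos^2\min\{\|x-y\|,\pi/2\}\). The bounded Lipschitz and Prokhorov distances are
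\begin{align*}
 \dBL(\mu_0,\mu_1)&=\sup\Bigl\{\int g\dd(\mu_1-\mu_0):\ |g|\le1,\ \operatorname{Lip}(g)\le1\Bigr\},\\
 \dP(\mu_0,\mu_1)&=\inf\bigl\{\delta>0:\ \mu_0(E)\le\mu_1(E^\delta)+\delta\text{ for all closed }E\bigr\}.
\end{align*}
By \cite{strassen}, \(\dP\) is the least \(\delta\) for which some coupling satisfies \(\Prob(\|X-Y\|>\delta)\le\delta\). In particular \(\dBL\le3\dP\), and orthogonal projections do not increase \(\dP\).

Set
\[
 m=m_1-m_0,\qquad \Delta=\Sigma_1-\Sigma_0,\qquad \Sigma=\Sigma_0+\Sigma_1 .
\]
Let \((e_i)\) be an orthonormal eigenbasis of \(\Sigma\), with eigenvalues \(\lambda_i\), and let \(\Delta_{ij}=\langle e_i,\Delta e_j\rangle\). With the convention \(0/0=0\), define
\begin{align}
 \sG^2&=\sum_i\frac{\langle m,e_i\rangle^2}{1+\lambda_i}+\sum_{i,j}\frac{\Delta_{ij}^2}{\lambda_i+\lambda_j+\lambda_i\lambda_j},\label{eq:G}\\
 \sS&=\sup_{0<s\le1}\ s\sqrt{\log(e/s)}\ \bigl\|(\Sigma+s^2I)^{-1/2}\Delta(\Sigma+s^2I)^{-1/2}\bigr\|,\label{eq:S}\\
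 \sD&=\sup_{\|\theta\|=1}\bigl|\,\|\Sigma_1^{1/2}\theta\|-\|\Sigma_0^{1/2}\theta\|\,\bigr|.\notag
\end{align}

\begin{theorem}[Distances]\label{thm:dist}
For any two Gaussian probability measures on a separable real Hilbert space, possibly degenerate,
\begin{equation}\label{eq:prok}
 \dP(\mu_0,\mu_1)\asymp\min\{1,\ \sG+\sS\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bl}
 \dBL(\mu_0,\mu_1)\asymp\sU_{1,1}(\mu_0,\mu_1)^{1/2}\asymp\HK(\mu_0,\mu_1)\asymp\min\{1,\sG\},
\end{equation}
and, uniformly in \(1\le p<\infty\),
\begin{equation}\label{eq:wp}
 W_p(\mu_0,\mu_1)\asymp W_2(\mu_0,\mu_1)+\sqrt p\,\sD .
\end{equation}
\end{theorem}

When almost all the mass must be discarded, the informative quantity is the mass that remains. For \(r>0\), define the overlap
\[
 \sO_r=\sup\bigl\{\gamma(\R^d\times\R^d):\ \gamma_0\le\alpha,\ \gamma_1\le\beta,\ \|x-y\|\le r\ \ \gamma\text{-a.e.}\bigr\}
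\]
and the closed-form quantity
\[
 \sM_r=\inf_{\tau_0,\tau_1>0}e^{r^2/(\tau_0+\tau_1)}M_*(\tau_0,\tau_1).
\]

\begin{theorem}[Overlap]\label{thm:overlap}
For non-degenerate Gaussians on \(\R^d\), all masses \(a,b>0\) and all \(r>0\),
\[
 \frac{c\,\sM_r}{\bigl(1+\log\frac{a+b}{\sM_r}\bigr)^2}\ \le\ \sO_r\ \le\ \sM_r .
\]
\end{theorem}

\section{Proof of the main theorems}

\paragraph{Reduction and interpolation.}
Project both measures onto the span of \(e_1,\dots,e_d\) and convolve them with \(\cN(0,\varepsilon I_d)\). As \(\varepsilon\downarrow0\) and then \(d\) increases, \(\sG\) and \(\sS\) increase to their original values and \(\sD\) converges. The measures converge in every \(W_p\). The other four distances metrize weak convergence (see \cite[Section 7]{lms} for \(\HK\) and \(\sU_{1,1}^{1/2}\)). We may therefore work in \(\R^d\) with \(\Sigma_0,\Sigma_1\succ0\) and \(\mu_0\ne\mu_1\).

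For \(\Gamma\succ0\), let \(\sG_\Gamma,\sS_\Gamma\) be \eqref{eq:G} and \eqref{eq:S} with \(\Sigma\) replaced by \(\Gamma\), keeping \(m\) and \(\Delta\). Thus
\[
 \sG_\Gamma^2=m^T(I+\Gamma)^{-1}m+\tr(\Delta\,\cK_\Gamma^{-1}\Delta),
 \qquad
 \cK_\Gamma A=\Gamma A+A\Gamma+\Gamma A\Gamma .
\]
For \(0\le t\le1\), put \(m_t=m_0+tm\), \(\Sigma_t=\Sigma_0+t\Delta\), \(\mu_t=\cN(m_t,\Sigma_t)\) and \(\ut=\min\{t,1-t\}\). Then \(\ut\,\Sigma\preceq\Sigma_t\preceq\Sigma\).

\begin{lemma}\label{lem:path}
If \(\sG\le1/2\), then \(\int_0^1\sG_{\Sigma_t}\dd t\le C\sG\) and \(\int_0^1\sS_{\Sigma_t}\dd t\le C\sS\).
\end{lemma}

\begin{proof}
Since \(\lambda_i+\lambda_j+\lambda_i\lambda_j\le(1+\lambda_i)(1+\lambda_j)\), we have \(\pm\Delta\preceq\sG(I+\Sigma)\). From \(\Sigma_t=\Sigma/2+(t-\frac12)\Delta\) we get \(I+\Sigma_t\succeq(I+\Sigma)/4\). As operators on matrices,
\[
 \cK_\Gamma\preceq\Gamma\otimes(I+\Gamma)+(I+\Gamma)\otimes\Gamma\preceq2\cK_\Gamma .
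\]
Hence \(\cK_{\Sigma_t}\succeq\ut\,\cK_\Sigma/8\), and \(\sG_{\Sigma_t}\le(8/\ut)^{1/2}\sG\).

If \(s\le\ut^{1/2}\), put \(s'=s\,\ut^{-1/2}\). Then
\[
 \Sigma+s'^2I\preceq\ut^{-1}(\Sigma_t+s^2I),\qquad \log(e/s)\le\log(e/s')\log(e/\ut).
\]
If \(\ut^{1/2}<s\le1\), then \(\Sigma+I\preceq4s^{-2}(\Sigma_t+s^2I)\). Using \eqref{eq:S} at \(s'\) in the first case and at \(1\) in the second gives \(\sS_{\Sigma_t}\le4\ut^{-1/2}\sqrt{\log(e/\ut)}\,\sS\). Both bounds are integrable in \(t\).
\end{proof}

Fix \(t\), and write \(\Gamma=\Sigma_t\), \(S=\Gamma^{1/2}\) and \(x=m_t+Sz\), where \(z\) is standard Gaussian. Let \(g\) be locally Lipschitz, with \(g\) and \(\nabla g\) of polynomial growth. Differentiating the density gives
\begin{equation}\label{eq:score}
 \frac{\mathrm d}{\mathrm dt}\int g\dd\mu_t=\E[g(x)f],
 \qquad
 f=m^TS^{-1}z+\tfrac12\bigl(z^TS^{-1}\Delta S^{-1}z-\tr(\Gamma^{-1}\Delta)\bigr).
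\end{equation}
For a vector field \(v(z)\) of the same regularity, Gaussian integration by parts reads
\begin{equation}\label{eq:ibp}
 \E\langle\nabla g(x),v\rangle=\E\bigl[g(x)\,\nabla^*(S^{-1}v)\bigr],
 \qquad
 \nabla^*u=\langle z,u\rangle-\operatorname{div}_zu .
\end{equation}
Note that \(\nabla^*(S^{-1}(h+Bz))\) is the function \(f\) with \((m,\Delta)\) replaced by \((h,BS+SB^T)\).

\paragraph{The bounded Lipschitz and Hellinger--Kantorovich distances.}
Put \(h=(I+\Gamma)^{-1}m\), \(A=\cK_\Gamma^{-1}\Delta\), and
\[
 v=h+ASz,\qquad w=h^TSz+\tfrac12\bigl(z^TSASz-\tr(A\Gamma)\bigr).
\]
This is the splitting into transport and growth that underlies the Gaussian Hellinger--Kantorovich geometry of \cite{lmtz}. Direct calculation gives
\[
 f=\nabla^*(S^{-1}v)+w,\qquad \E\|v\|^2+\E w^2=h^Tm+\tfrac12\tr(A\Delta)\le\sG_\Gamma^2 .
\]
Hence \(\partial_t\mu_t+\operatorname{div}(v\mu_t)=w\mu_t\), and
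\begin{equation}\label{eq:H1}
 \Bigl|\frac{\mathrm d}{\mathrm dt}\int g\dd\mu_t\Bigr|\le\sG_{\Sigma_t}\bigl(\|g\|_{L^2(\mu_t)}+\|\nabla g\|_{L^2(\mu_t)}\bigr).
\end{equation}
A solution of this continuity equation has \(\HK\)-speed at most \((\E\|v\|^2+\frac14\E w^2)^{1/2}\) \cite[Section 8]{lms}. Lemma~\ref{lem:path} and the trivial bound \(\HK^2\le2\) give
\[
 \sU_{1,1}^{1/2}\le\HK\le C\min\{1,\sG\}.
\]
Let \(p,q\) attain \(\cA_*(1,1)\). Pinsker's inequality gives
\[
 \dBL\le\sqrt{2\KL(p\mid\mu_0)}+W_2(p,q)+\sqrt{2\KL(q\mid\mu_1)}\le\sqrt{5\cA_*(1,1)}.
\]
Also \(\dBL\le2\) and \(\sU_{1,1}=2-2e^{-\cA_*(1,1)/2}\), so \(\dBL\le C\sU_{1,1}^{1/2}\). To finish \eqref{eq:bl} we must show that \(\dBL\ge c\min\{1,\sG\}\).

Convolving both measures with \(\cN(0,sI)\) does not increase \(\dBL\), and it sends \(\sG\) continuously to zero as \(s\to\infty\). We may thus assume \(\sG\le1/2\) and, after a translation, \(m_t=(t-\frac12)m\). Now take
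\[
 h=(I+\Sigma)^{-1}m,\qquad A=\cK_\Sigma^{-1}\Delta,\qquad \varphi(x)=h^Tx+x^TAx-\tr(A\Sigma_0).
\]
Then \(\int\varphi\dd(\mu_1-\mu_0)=\sG^2\). Since \(A=\sum_{n\ge1}(I+\Sigma)^{-n}\Delta(I+\Sigma)^{-n}\) and \(\pm\Delta\preceq\Sigma\), we have \(\pm A\preceq(2I+\Sigma)^{-1}\). Consequently
\[
 \|(I+\Sigma)^{1/2}(h+2Am_t)\|\le2\sG,\qquad \Bigl|\int\varphi\dd\mu_t\Bigr|\le2\sG^2 .
\]
In addition, \(2\tr(A\Sigma A)+\tr(A\Sigma A\Sigma)=\tr(A\Delta)\le\sG^2\). As \(\Sigma_t\preceq\Sigma\), these inequalities bound the \(L^2(\mu_t)\) norms of \(\varphi\) and \(\nabla\varphi\) by \(C\sG\). Gaussian polynomials of degree at most two have equivalent moments, so \(Z=|\varphi|+\|\nabla\varphi\|\) satisfies \(\|Z\|_{L^4(\mu_t)}\le C\sG\).

Let \(K\ge1\). On the convex set \(\{\|\nabla\varphi\|\le K\sG\}\), which contains \(0\), the function \(\varphi\) is \(K\sG\)-Lipschitz. Extend this restriction to \(\R^d\) with the same Lipschitz constant, and truncate it at \(\pm K\sG\) to obtain \(g\). Then \(g=\varphi\) on \(\{Z\le K\sG\}\), so almost everywhere
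\[
 |\varphi-g|+\|\nabla(\varphi-g)\|\le(Z+2K\sG)\mathbf 1_{\{Z>K\sG\}}\le\frac{3Z^2}{K\sG}.
\]
By \eqref{eq:H1} and Lemma~\ref{lem:path}, \(|\int(\varphi-g)\dd(\mu_1-\mu_0)|\le C\sG^2/K\). For a large universal \(K\) this is at most \(\sG^2/2\). Testing with \(g/(K\sG)\) gives \(\dBL\ge\sG/(2K)\), which proves \eqref{eq:bl}.

\paragraph{A velocity matrix with two norm bounds.}
The typical size of a velocity \(Bz\) is \(\|B\|_F\), and its tails depend on \(\|B\|\). The Prokhorov distance requires control of both. For widely spread eigenvalues, the gradient velocity used above behaves like a triangular truncation of \(\Delta S^{-1}\), and triangular truncation is not bounded in operator norm uniformly in \(d\). We therefore use a non-gradient velocity.

The next lemma is a finite-dimensional case of the two-norm version of Arveson's distance formula \cite{arveson}, due to Kaftal, Larson and Weiss \cite{klw}. We include a proof by maximum-entropy completion, in the spirit of \cite{dym}.

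\begin{lemma}\label{lem:completion}
Let \(\{1,\dots,d\}\supseteq J_1\supseteq\dots\supseteq J_N\), and let numbers \(R_{ij}\) be given for \(j\in J_i\). Suppose that each rectangle \(R^{(k)}=(R_{ij})_{i\le k,\,j\in J_k}\) has norm at most \(\eta\). Then these entries extend to an \(N\times d\) matrix \(F\) with
\[
 \|F\|\le2\eta,\qquad \|F\|_F^2\le4\sum_i\sum_{j\in J_i}R_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Scale so that \(\eta=1/2\), and let \(\zeta\) be standard Gaussian in \(\R^d\). We construct \(\xi_1,\dots,\xi_N\) so that \((\xi_1,\dots,\xi_k,\zeta_{J_k})\) has covariance
\[
 \begin{pmatrix}I&R^{(k)}\\ (R^{(k)})^T&I\end{pmatrix}\succeq\tfrac12I .
\]
After step \(k-1\), the vector \(U=(\xi_1,\dots,\xi_{k-1},\zeta_{J_k})\) already has the required covariance \(\Xi\succeq I/2\), because the sets \(J_i\) decrease. Let \(c_k=(0,(R_{kj})_{j\in J_k})\), so that \(\|c_k\|\le1/2\). Put
\[
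 \xi_k=c_k^T\Xi^{-1}U+\sqrt{v_k}\,\varepsilon_k,
 \qquad
 v_k=1-c_k^T\Xi^{-1}c_k\ge1-2\|c_k\|^2\ge\tfrac12,
\]
where \(\varepsilon_k\) is a new independent standard Gaussian. This completes step \(k\).

The matrix \(F=\E[\xi\zeta^T]\) has the prescribed entries. Both \(\xi\) and \(\zeta\) are standard Gaussian, so \(\|F\|\le1\). Given \(\zeta\), the vector \(\xi\) has covariance \(I-FF^T\) and is a triangular function of \((\varepsilon_k)\) with diagonal \((\sqrt{v_k})\). Therefore
\[
 \|F\|_F^2\le-\log\det(I-FF^T)=-\sum_k\log v_k\le4\sum_k\|c_k\|^2.\qedhere
\]
\end{proof}

Diagonalize \(S=\operatorname{diag}(s_i)\). Give the index \(i\) the level \(n(i)=0\) if \(s_i>1\), and the level \(n(i)=n\ge1\) if \(2^{-n}<s_i\le2^{1-n}\). Let \(P_n\), \(P_{\ge n}\) and \(P_{\le n}\) be the corresponding coordinate projections.

\begin{lemma}\label{lem:velocity}
Let \(0<\omega_{n+1}\le\omega_n\le\sqrt2\,\omega_{n+1}\), and suppose that
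\begin{equation}\label{eq:hyp}
 \pm\Delta\preceq\omega_n(2^n\Gamma+2^{-n}I)\qquad(n\ge1).
\end{equation}
Then there is a matrix \(B\) with \(P_0B=0\) and
\[
 BS+SB^T=\Delta-P_0\Delta P_0,\qquad \|B\|_F\le C\sG_\Gamma,\qquad \|P_{\ge n}B\|\le C\omega_n\quad(n\ge1).
\]
\end{lemma}

\begin{proof}
Let \(R=\Delta S^{-1}\), and call \((i,j)\) prescribed if \(n(i)\ge\max\{1,n(j)\}\). For such a pair \(s_i\le\min\{1,2s_j\}\), so \(s_i^2+s_j^2+s_i^2s_j^2\le6s_j^2\). The squares of the prescribed entries of \(R\) therefore sum to at most \(6\sG_\Gamma^2\).

The matrix \(2^n\Gamma+2^{-n}I\) is at most \(5\cdot2^{-n}I\) on the range of \(P_{\ge n}\), and at most \(2^{n+1}\Gamma\) on the range of \(P_{\le n}\). Thus \eqref{eq:hyp} gives
\[
 \|P_{\ge n}RP_{\le n}\|\le\sqrt{10}\,\omega_n .
\]
For each integer \(k\), apply Lemma~\ref{lem:completion} to the rows of positive level with \(2^{-k-1}<\omega_{n(i)}\le2^{-k}\), listed by decreasing level, with \(\eta=\sqrt{10}\,2^{-k}\). Stack the results, and put zeros in the rows of level \(0\). The resulting matrix \(F\) agrees with \(R\) at every prescribed pair, and \(\|F\|_F\le C\sG_\Gamma\). Summing a geometric series gives \(\|P_{\ge n}F\|\le C\omega_n\).

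Define
\[
 B=F-\frac12\sum_{n\ge1}P_nFP_n-\sum_{n>l\ge1}P_nSF^TS^{-1}P_l .
\]
For \(n>l\ge0\), using \(F^TP_0=0\) when \(l=0\),
\[
 P_n(BS+SB^T)P_l=\bigl(P_n\Delta P_l-P_nSF^TP_l\bigr)+P_nSF^TP_l=P_n\Delta P_l .
\]
For \(n\ge1\), the diagonal block is \(P_nBP_n=\frac12P_n\Delta S^{-1}P_n\). This proves the matrix identity.

The first two terms of \(B\) satisfy the norm bounds. In the last sum, fix \(j=n-l\). The corresponding blocks occupy disjoint rows and disjoint columns. In either norm, each is at most \(2^{1-j}\) times the norm of \(P_{n-j}FP_n\). Their sum therefore has Frobenius norm at most \(2^{1-j}\|F\|_F\). The block at row level \(n\) has operator norm at most \(C2^{-j}\omega_{n-j}\le C2^{-j/2}\omega_n\). Summation over \(j\ge1\) finishes the proof.
\end{proof}

\paragraph{Upper bound for the Prokhorov distance.}
We now replace \(Bz\) by a bounded velocity. Cutting off level \(n\) costs a factor \(2^n\), so this level may be cut off only on an event of exponentially small probability. The logarithm in \(\sS\) provides this.

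\begin{proposition}\label{prop:L1}
For every bounded Lipschitz function \(g\),
\[
 |\E[g(x)f]|\le C(\sG_\Gamma+\sS_\Gamma)\bigl(\|g\|_\infty+\E\|\nabla g(x)\|\bigr).
\]
\end{proposition}

\begin{proof}
For fixed \(\Gamma\), both sides are homogeneous in \((m,\Delta)\), so assume \(\sG_\Gamma+\sS_\Gamma=1\). Taking \(s=2^{-n}\) in the definition of \(\sS_\Gamma\) gives \eqref{eq:hyp} with \(\omega_n=2/\sqrt n\). With \(B\) from Lemma~\ref{lem:velocity},
\[
 f=\nabla^*\bigl(S^{-1}(P_{\ge1}m+Bz)\bigr)+w,
\]
where \(w\) is the function \(f\) associated with \((P_0m,P_0\Delta P_0)\). By \eqref{eq:G}, \(\E w^2\le2\) and \(\|P_{\ge1}m\|^2\le2\).

The function \(N_n(z)=\|P_{\ge n}Bz\|\) has mean at most \(C\) and Lipschitz constant at most \(C/\sqrt n\). Gaussian concentration gives a universal \(K\) such that
\[
 \Prob(N_n\ge K)\le16^{-n}\qquad(n\ge1).
\]
Put \(\chi_n=\min\{1,(K+1-N_n)_+\}\) and
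\[
 v=P_{\ge1}m+\sum_{n\ge1}\chi_nP_nBz .
\]
At a given point \(z\), let \(n_0\) be the first index with \(\chi_{n_0}>0\). The terms of the sum are orthogonal, so its norm is at most \(N_{n_0}\le K+1\). Thus \(\|v\|\le C\) everywhere.

Let \(R_n=S^{-1}P_nB\), so that \(\|R_n\|_F\le C2^n\). Then \(f=\nabla^*(S^{-1}v)+w+\sum_nw_n\), where
\[
 w_n=\nabla^*\bigl((1-\chi_n)R_nz\bigr)=(1-\chi_n)(z^TR_nz-\tr R_n)+\langle\nabla\chi_n,R_nz\rangle .
\]
This function vanishes on \(\{N_n<K\}\) and has \(L^2\) norm at most \(C2^n\). By Cauchy--Schwarz, \(\E|w_n|\le C2^n4^{-n}\). These bounds are summable, and \eqref{eq:ibp} gives the claim.
\end{proof}

The upper bound in \eqref{eq:prok} is trivial if \(\sG>1/2\), so let \(\sG\le1/2\). Put \(\delta(t)=C\int_0^t(\sG_{\Sigma_s}+\sS_{\Sigma_s})\dd s\), with the constant of Proposition~\ref{prop:L1}. Let \(E\) be closed and non-empty. Let \(\chi\) be smooth and non-increasing, equal to \(1\) on \((-\infty,0]\) and to \(0\) on \([\varepsilon,\infty)\). The functions
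\[
 g_t(x)=\chi\bigl(\operatorname{dist}(x,E)-\delta(t)\bigr)
\]
satisfy \(\partial_tg_t\ge\delta'(t)\|\nabla g_t\|\) almost everywhere. By \eqref{eq:score} and Proposition~\ref{prop:L1},
\[
 \frac{\mathrm d}{\mathrm dt}\int g_t\dd\mu_t\ge-\delta'(t).
\]
Hence \(\mu_0(E)\le\mu_1(E^{\delta(1)+\varepsilon})+\delta(1)\). Letting \(\varepsilon\downarrow0\) and using Lemma~\ref{lem:path} gives \(\dP\le C(\sG+\sS)\).

\paragraph{Lower bound for the Prokhorov distance.}
We already have \(3\dP\ge\dBL\ge c\min\{1,\sG\}\). The norm in \eqref{eq:S} equals
\[
 \sup_{\|\theta\|=1}\frac{|\theta^T\Delta\theta|}{\theta^T\Sigma\theta+s^2},
\]
so \(\sS\) is the supremum of its values over one-dimensional projections. It suffices to prove \(\dP\ge c\min\{1,\sS\}\) for \(d=1\).

Write \(\Sigma_i=\sigma_i^2\) and \(\Sigma=\sigma^2\). By exchanging the measures and reflecting, assume \(w=\sigma_1-\sigma_0>0\) and \(m_1\ge m_0\). If \(\sigma\ge e^{-25}\), then \(\sS\le|\Delta|/\sigma^2\le C\sG\), and we are done.

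Otherwise put \(k=\sqrt{\log(1/\sigma)}>5\). On \((0,1]\), the function \(s\sqrt{\log(e/s)}\) increases and \(s^{-1}\sqrt{\log(e/s)}\) decreases. Treating \(s\le\sigma\) and \(s\ge\sigma\) separately gives
\[
 \sS\le|\Delta|\,\sigma^{-1}\sqrt{\log(e/\sigma)}\le2wk .
\]
Take \(E=[m_1+k\sigma_1,\infty)\) and \(\delta=wk/2\). Then \((k\sigma_1-\delta)/\sigma_0\ge k+w/(2\sigma)\), and \(w\le\sigma\). Hence
\[
 \mu_1(E)-\mu_0(E^\delta)\ge\frac{w}{2\sigma}\,\frac{e^{-(k+1)^2/2}}{\sqrt{2\pi}}
 =\frac w2\,\frac{e^{k^2/2-k-1/2}}{\sqrt{2\pi}}>\delta .
\]
Thus \(\dP\ge\delta\ge\sS/4\), which completes \eqref{eq:prok}.

\paragraph{Wasserstein distances.}
Both sides of \eqref{eq:wp} are homogeneous under dilations, so assume \(\Sigma\preceq I\) and \(\sG\le1/2\). Then \(W_p\ge\dBL\ge c\sG\). Projecting onto a line, where the monotone coupling is optimal, gives \(W_p\ge c\sqrt p\,\sD\).

For the upper bound we may assume \(\sD>0\), since otherwise the measures are translates. For a unit vector \(\theta\),
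\[
 |\theta^T\Delta\theta|\le\sqrt2\,\sD\,(\theta^T\Sigma\theta)^{1/2}\le\sD\,\ut^{-1/2}\bigl(2^n\theta^T\Sigma_t\theta+2^{-n}\bigr).
\]
Apply Lemma~\ref{lem:velocity} with \(\Gamma=\Sigma_t\) and the constant weights \(\omega_n=\sD\,\ut^{-1/2}\). Here \(P_0=0\). The vector \(m_{t+\varepsilon}+(S+\varepsilon B)z\) has covariance \(\Sigma_{t+\varepsilon}+\varepsilon^2BB^T\). By smoothness of the square root on positive definite matrices, its law is within \(O(\varepsilon^2)\) of \(\mu_{t+\varepsilon}\) in \(W_p\). The \(W_p\)-speed of the Lipschitz curve \((\mu_t)\) is therefore at most
\[
 (\E\|m+Bz\|^p)^{1/p}\le\|m\|+\|B\|_F+C\sqrt p\,\|B\|\le C\sG_{\Sigma_t}+C\sqrt p\,\sD\,\ut^{-1/2}.
\]
Integration gives \(W_p\asymp\sG+\sqrt p\,\sD\). Comparison with the case \(p=2\) proves \eqref{eq:wp}, and Theorem~\ref{thm:dist} follows.

\paragraph{Localization.}
Theorem~\ref{thm:overlap} rests on a reduction to dimension two. We use the bisection method of Lov\'asz and Simonovits \cite{ls}; see Fradelizi and Gu\'edon \cite{fg} for versions with several constraints. We need four standard facts.
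\begin{enumerate}
\item[(a)] Weak limits of log-concave probability measures are log-concave, and each such measure has a log-concave density on the affine hull of its support \cite{borell}.
\item[(b)] A standard Gaussian conditioned on a convex set has covariance at most \(I\) \cite{bl}.
\item[(c)] Under a log-concave probability measure, polynomials of degree at most two satisfy \(\|g\|_{L^2}\le C\|g\|_{L^1}\) \cite{cw}.
\item[(d)] A log-concave density \(\varrho\) on \(\R^k\) with barycenter \(\bar z\) satisfies \(\varrho(\bar z)\ge e^{-k}\sup\varrho\) \cite{fradelizi}.
\end{enumerate}

\begin{lemma}\label{lem:local}
Let \(z\) be standard Gaussian in \(\R^d\), and let \(\ell_0,\ell_1,g\) be polynomials of degree at most two with mean zero. Suppose that \(g\) and both functions \(\ell_i+\|z\|^2/2\) are convex. Then
\[
 \E\bigl[e^{-\max\{\ell_0,\ell_1\}}\mathbf 1_{\{g\le0\}}\bigr]\ge\frac{c}{(1+\E|\ell_0|+\E|\ell_1|)^2}.
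\]
\end{lemma}

\begin{proof}
We first write the Gaussian measure as the average of a random log-concave probability measure \(\nu\) satisfying
\begin{equation}\label{eq:pieces}
 \Cov\nu\preceq I,\qquad \operatorname{rank}\Cov\nu\le2,\qquad \int(\ell_0-\ell_1)\dd\nu=\int g\dd\nu=0 .
\end{equation}
For \(d\le2\) there is nothing to do. For \(d\ge3\) we refine finite partitions into convex cells, starting from \(\R^d\), so that \(\ell_0-\ell_1\) and \(g\) have mean zero on every cell.

Let \(\nu'\) be the conditional law on a cell and \(\bar z\) its barycenter. Let \(\kappa\) be the third largest eigenvalue of its covariance. On the unit sphere of the span of the three leading eigenvectors, the map
\[
 \theta\longmapsto\int\operatorname{sign}\langle\theta,z-\bar z\rangle\,(\ell_0-\ell_1,\,g)\dd\nu'\in\R^2
\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some \(\theta\). Cut the cell by the hyperplane through \(\bar z\) normal to \(\theta\). Both means remain zero on both parts. By the law of total variance and (c), the average trace of the covariance falls by at least
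\[
 \Bigl(\int|\langle\theta,z-\bar z\rangle|\dd\nu'\Bigr)^2\ge c\kappa .
\]

Cut every cell in each round. Let \(\nu_n\) be the conditional law on the cell containing \(z\) after \(n\) rounds, and let \(\kappa_n\) be its third covariance eigenvalue. Then \(\sum_n\E\kappa_n\le Cd\), so \(\kappa_n\to0\) almost surely. By martingale convergence, \(\nu_n\) converges almost surely, weakly and with its first two moments, to the conditional law \(\nu\) of \(z\) given all the partitions. By (a) and (b), this law is log-concave and satisfies \eqref{eq:pieces}.

Fix such a \(\nu\), with barycenter \(\bar z\), dimension \(k\le2\) and density \(\varrho\). Put
\[
 s_\nu=\int\ell_0\dd\nu=\int\ell_1\dd\nu,\qquad T_\nu=1+2\int(|\ell_0|+|\ell_1|)\dd\nu ,
\]
and consider the convex function
\[
 \Psi(z)=\max\{\ell_0(z),\ell_1(z)\}-s_\nu+\tfrac12\|z-\bar z\|^2 .
\]
Since \(\tr\Cov\nu\le2\), we have \(\int\Psi_+\dd\nu\le T_\nu\). Jensen's inequality, applied to each \(\ell_i+\frac12\|z-\bar z\|^2\) and to \(g\), gives \(\Psi(\bar z)\le1\) and \(g(\bar z)\le0\).

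There is a universal \(c_0\in(0,1]\) with \(\nu(g\le0)\ge c_0\). This is clear if \(g=0\) almost everywhere. Otherwise it follows from (c) and
\[
 \tfrac12\|g\|_{L^1(\nu)}=\int g_-\dd\nu\le\|g\|_{L^2(\nu)}\,\nu(g\le0)^{1/2}.
\]
Let \(\varepsilon=c_0/(2T_\nu)\). By Markov's inequality, the set \(E=\{g\le0,\ \Psi\le1/\varepsilon\}\) has \(\nu(E)\ge c_0/2\). On \(E'=(1-\varepsilon)\bar z+\varepsilon E\), convexity gives \(g\le0\) and \(\Psi\le2\). Integrating over the affine hull of the support and using (d),
\[
 \nu(E')\ge\varepsilon^k\int_E\varrho(\bar z)^{1-\varepsilon}\varrho(z)^\varepsilon\dd z\ge\varepsilon^ke^{-k}\nu(E)\ge c\,T_\nu^{-2}.
\]
For \(k=0\) the same bound is immediate. Therefore
\[
 \int_{\{g\le0\}}e^{-\max\{\ell_0,\ell_1\}}\dd\nu\ge c\,e^{-s_\nu}T_\nu^{-2}.
\]
Finally, average over \(\nu\). The function \((s,T)\mapsto e^{-s}T^{-2}\) is convex and \(\E s_\nu=0\), so Jensen's inequality gives the claim.
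\end{proof}

\paragraph{From mean constraints to uniform constraints.}

\begin{proposition}\label{prop:round}
Let \(p,q\) be probability measures for which \(k_0=\KL(p\mid\mu_0)\) and \(k_1=\KL(q\mid\mu_1)\) are finite. There is a probability measure \(\rho\), concentrated on \(\{\|x-y\|\le W_2(p,q)\}\), whose marginals satisfy
\[
 \rho_i\le C(1+k_0+k_1)^2e^{k_i}\mu_i,\qquad i=0,1 .
\]
\end{proposition}

\begin{proof}
Replace \(p,q\) by the Gaussians with the same means and covariances. These are non-degenerate, and none of \(k_0,k_1,W_2(p,q)\) increases; see \cite{gelbrich} and the proof of \cite[Lemma 3.1]{yz}. Their optimal coupling is the law of \((X,Y)\), where \(X\) and \(Y\) are invertible affine functions of one standard Gaussian \(z\). Put
\[
 \ell_0=\log\frac{\mathrm dp}{\mathrm d\mu_0}(X)-k_0,\qquad
 \ell_1=\log\frac{\mathrm dq}{\mathrm d\mu_1}(Y)-k_1,\qquad
 g=\|X-Y\|^2-W_2^2(p,q).
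\]
The log-densities \(\log p(X)\) and \(\log q(Y)\) equal \(-\|z\|^2/2\) up to constants, and \(\mu_0,\mu_1\) are log-concave. Hence Lemma~\ref{lem:local} applies. Moreover,
\[
 \E|\ell_i|=2\,\E(\ell_i)_-\le2k_i+2\,\E e^{-\ell_i-k_i}=2k_i+2 .
\]
Weight the law of \(z\) by \(e^{-\max\{\ell_0,\ell_1\}}\mathbf 1_{\{g\le0\}}\) and push it forward by \((X,Y)\). The result has mass at least \(c(1+k_0+k_1)^{-2}\). Its \(i\)-th marginal is at most \(e^{k_i}\mu_i\), because the weight is at most \(e^{-\ell_i}\). Normalizing it gives \(\rho\).
\end{proof}

\paragraph{Optimization over the relaxation parameters.}
Let \(\gamma\) be admissible for \(\sO_r\), with mass \(M>0\). Its normalized marginals show that
\begin{equation}\label{eq:support}
 \cA_*(\tau_0,\tau_1)\le r^2+\tau_0\log\frac aM+\tau_1\log\frac bM
 \qquad\text{for all }\tau_0,\tau_1>0 .
\end{equation}
By \eqref{eq:mass}, condition \eqref{eq:support} is equivalent to \(M\le\sM_r\). Hence \(0<\sO_r\le\sM_r\).

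For the converse, let \(\mathcal R\subset[0,\infty)^3\) be the set of triples that dominate
\[
 \bigl(\KL(p\mid\mu_0),\ \KL(q\mid\mu_1),\ W_2^2(p,q)\bigr)
\]
coordinatewise for some \(p,q\). It is convex, since all three functionals are convex under mixtures. We claim that
\[
 \zeta=(\zeta_0,\zeta_1,r^2)=\bigl(\log(a/\sM_r),\ \log(b/\sM_r),\ r^2\bigr)
\]
lies in its closure. Otherwise some vector \(n\), necessarily with non-negative entries, satisfies \(\langle n,\zeta\rangle<\inf_{\mathcal R}\langle n,\cdot\rangle\). This remains true after adding a small positive number to each entry of \(n\). Rescaling to \(n=(\tau_0,\tau_1,1)\) then contradicts \eqref{eq:support} for \(M=\sM_r\).

The set \(\mathcal R\) also contains \((0,\KL(\mu_0\mid\mu_1),0)\). Mix this point, with a small weight, into a point of \(\mathcal R\) sufficiently close to \(\zeta\). Since \(r>0\), this shows that \((\zeta_0+1,\zeta_1+1,r^2)\in\mathcal R\). Proposition~\ref{prop:round} gives a probability measure \(\rho\) on \(\{\|x-y\|\le r\}\) with
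\[
 \rho_0\le\frac{\Lambda}{\sM_r}\,\alpha,\qquad \rho_1\le\frac{\Lambda}{\sM_r}\,\beta,\qquad
 \Lambda=C\Bigl(1+\log\frac{a+b}{\sM_r}\Bigr)^2 .
\]
The plan \(\sM_r\rho/\Lambda\) is admissible, which proves Theorem~\ref{thm:overlap}.

\section{Consequences and examples}

\begin{remark}
A coupling with \(\Prob(\|X-Y\|>r)\le\delta\) exists exactly when the measures dilated by \(\delta/r\) have Prokhorov distance at most \(\delta\). Thus \eqref{eq:prok} describes all feasible pairs \((r,\delta)\), up to a universal factor in each coordinate. For non-degenerate measures on \(\R^d\), letting the dilation tend to infinity in \eqref{eq:bl} recovers the known total variation estimate
\[
 \|\mu_0-\mu_1\|_{\mathrm{TV}}\asymp\min\bigl\{1,\ \|\Sigma^{-1/2}m\|+\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F\bigr\}.
\]
\end{remark}

\begin{remark}
Neither term in \eqref{eq:prok} can be dropped. For \(\cN(0,\sigma^2I_d)\) and \(\cN(0,(1+\varepsilon)^2\sigma^2I_d)\), with \(0<\sigma,\varepsilon\le1\), the formulas give
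\[
 \dBL\asymp\min\{1,\sigma\varepsilon\sqrt d\},
 \qquad
 \dP\asymp\min\bigl\{1,\sigma\varepsilon\sqrt{d+\log(1/\sigma)}\bigr\}.
\]
In general, \(s\) times the norm in \eqref{eq:S} is at most \(\min\{s,\sG\}\). Indeed \(\pm\Delta\preceq\Sigma\), and \((\lambda_i+s^2)(\lambda_j+s^2)\ge s^2(\lambda_i+\lambda_j+\lambda_i\lambda_j)\) for \(s\le1\). Hence all Gaussian pairs satisfy
\[
 \dP\le C\dBL\sqrt{\log(3/\dBL)},
\]
and the example with \(d=\varepsilon=1\) shows that this is sharp. For arbitrary measures, \(\dP\) can be as large as \(c\sqrt{\dBL}\).
\end{remark}

Now regard \(a,b\) as class probabilities. A classifier that assigns label \(1\) on a Borel set \(E\) has, against perturbations of size \(r/2\), the risk
\[
 \mathsf{Risk}_r(E)=\alpha(E^{r/2})+\beta\bigl((\R^d\setminus E)^{r/2}\bigr).
\]
The enlarged sets are analytic, and hence measurable for the completed measures. Call \(E\) quadratic if it is a superlevel set of a polynomial of degree at most two.

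\begin{corollary}\label{cor:risk}
In the setting of Theorem~\ref{thm:overlap},
\[
 \frac{c\,\sM_r}{\bigl(1+\log\frac{a+b}{\sM_r}\bigr)^2}
 \le\inf_{E\ \mathrm{Borel}}\mathsf{Risk}_r(E)
 \le\inf_{E\ \mathrm{quadratic}}\mathsf{Risk}_r(E)\le2\sM_r .
\]
\end{corollary}

\begin{proof}
If \(\|x-y\|\le r\), then \(x\in E^{r/2}\) or \(y\in(\R^d\setminus E)^{r/2}\), according to whether the midpoint lies in \(E\). Thus \(\mathsf{Risk}_r(E)\ge\sO_r\), which gives the lower bound.

Fix \(\tau_0,\tau_1\). The dual certificate of \cite[Proposition 3.2]{yz} consists of quadratic polynomials \(\phi,\psi\) with \(\nabla^2\phi\prec2I\) and
\[
 \phi(x)+\psi(y)\le\|x-y\|^2,\qquad \int e^{-\phi/\tau_0}\dd\alpha=\int e^{-\psi/\tau_1}\dd\beta=M_* .
\]
The function \(Q(z)=\min_x\{2\|x-z\|^2-\phi(x)\}\) is a polynomial of degree at most two. Its definition and the inequality \(\|x-y\|^2\le2\|x-z\|^2+2\|y-z\|^2\) give
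\[
 \phi(x)\le2\|x-z\|^2-Q(z),\qquad \psi(y)\le2\|y-z\|^2+Q(z).
\]
Take \(E=\{Q>r^2(\tau_1-\tau_0)/(2\tau)\}\). Then \(\phi\le r^2\tau_0/\tau\) on \(E^{r/2}\), and \(\psi\le r^2\tau_1/\tau\) on \((\R^d\setminus E)^{r/2}\). By Markov's inequality, each term of the risk is at most \(e^{r^2/\tau}M_*\). Optimize over \(\tau_0,\tau_1\).
\end{proof}

\begin{remark}
Some logarithmic factor is necessary in Theorem~\ref{thm:overlap}. Let \(a=b=1\), \(\Sigma_0=\Sigma_1=I\) and \(\|m\|>r\). Then \(\cA_*=\|m\|^2/(1+2/\tau_0+2/\tau_1)\), which gives \(\sM_r=e^{-(\|m\|-r)^2/8}\). The exact overlap is twice the standard normal tail at \((\|m\|-r)/2\) \cite{bhagoji,pydi}, and this has order \(\sM_r/\sqrt{\log(e/\sM_r)}\). The best exponent of the logarithm therefore lies between \(1/2\) and \(2\). We do not determine it.
\end{remark}

Proposition~\ref{prop:round} also gives the Hellinger--Kantorovich transported mass of distant Gaussians, about which \eqref{eq:bl} says nothing.

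\begin{corollary}
For non-degenerate Gaussian probability measures on \(\R^d\), put
\[
 \mathsf N=\sup_{0<r<\pi/2}\ \cos r\ \inf_{s>0}e^{r^2/(2s)}M_*(s,s).
\]
Then \(c\,\mathsf N/\log^2(e/\mathsf N)\le1-\frac12\HK^2(\mu_0,\mu_1)\le\mathsf N\).
\end{corollary}

\begin{proof}
Optimizing the total mass of the plan gives
\[
 1-\tfrac12\HK^2=\sup_\rho\exp\Bigl(\int\log\cos\|x-y\|\dd\rho-\tfrac12\KL(\rho_0\mid\mu_0)-\tfrac12\KL(\rho_1\mid\mu_1)\Bigr),
\]
where \(\rho\) ranges over probability measures on \(\{\|x-y\|<\pi/2\}\). Given \(\rho\), let \(r^2=\int\|x-y\|^2\dd\rho\). The product formula for the cosine shows that \(u\mapsto\log\cos\sqrt u\) is concave, so the integral is at most \(\log\cos r\). The two entropies sum to at least \((\cA_*(s,s)-r^2)/s\) for every \(s>0\). This proves the upper bound; if \(r=0\), use positive radii tending to zero.

For the lower bound, choose \(r\) so that the inner infimum \(M\le1\) satisfies \(M\cos r\ge\mathsf N/2\). Then \(\cA_*(s,s)\le r^2+2s\log(1/M)\) for all \(s>0\). Repeat the separation argument for Theorem~\ref{thm:overlap} in the two coordinates \((k_0+k_1,W_2^2)\). It gives \(p,q\) with \(W_2(p,q)\le r\) and \(k_0+k_1\le2\log(1/M)+1\). The plan of Proposition~\ref{prop:round} satisfies
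\[
 \KL(\rho_i\mid\mu_i)\le k_i+\log\bigl(C(1+k_0+k_1)^2\bigr).
\]
Its value in the supremum is at least \(cM\cos r/\log^2(e/M)\). Since \(M\ge\mathsf N/2\), the claim follows.
\end{proof}

\section{Conclusion}

The Gaussian KL-unbalanced solution controls several transport problems whose optimizers are not Gaussian. For nearby measures it gives the bounded Lipschitz and Hellinger--Kantorovich distances, and the Prokhorov distance needs only one further term, which is visible in one-dimensional projections. For distant measures, optimization over the two relaxation parameters gives the overlap and the adversarial risk at the prescribed radius, up to a squared logarithm.

Two questions remain open. One is the exact prefactor in Theorem~\ref{thm:overlap}. The other is whether Proposition~\ref{prop:round} holds for all log-concave reference measures. Localization is available in that generality, but our argument also needs the optimal coupling to be affine.

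\end{document}
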